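# Rational Approximation and Minimax Rates in a High-Dimensional Linear Model with Missing Data and a Binary Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many covariates a shadow variable analysis can tolerate when the missingness mechanism is unspecified. The outcome follows a Gaussian linear model with a bounded number of nonzero coefficients, and the response probability lies in $[1/4,3/4]$. The shadow variable is binary. It depends on $p$ standard normal covariates through a known link and an unknown, possibly dense, coefficient. For every regular link, we show that uniform root-$N$ estimation is impossible once $p/N\to\infty$. A polynomial rate survives for some such $p$ if and only if the link has faster than geometric rational approximations, in a Gaussian weighted sense. The logistic link has them, and its minimax rate at $p=N(\log N)^b$ is $N^{-1/(1+\max\{1,b\})+o(1)}$. The probit, Laplace and Student $t$ links do not.

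## 1. Introduction

Sparsity usually allows a regression coefficient to be estimated at the parametric rate with far more covariates than observations. When the outcome is missing not at random, one would like to keep this benefit without modeling the missingness mechanism. A shadow variable, which predicts the outcome but does not enter the mechanism, makes the coefficient identifiable (Zhao & Shao, 2015; Miao & Tchetgen Tchetgen, 2016). Zhao (2020) combines it with a penalized pairwise conditional likelihood. He obtains root-$N$ asymptotic normality and the oracle property, given a parametric model for the shadow variable $Z$ in terms of the other covariates $\mathbf U$. That theory keeps the dimension fixed. Much larger dimensions are allowed by Zhao et al. (2018), under a mechanism that factors into an outcome part and a covariate part.

In this paper, we ask how far the rate of Zhao (2020) can be extended by any estimator, when $Z$ is binary and $\mathbf U$ is standard normal. Variable selection remains possible in exponentially large dimension, but the root-$N$ rate does not. The rate that replaces it depends on how well the link in the model for $Z$ is approximated by rational functions. The logistic and probit links, often treated as interchangeable, behave very differently. At $p=N\log N$ their minimax rates are $N^{-1/2+o(1)}$ and $N^{-o(1)}$.

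The closest earlier work concerns dense nuisance parameters with $p$ proportional to $N$. Celentano & Wainwright (2023) and Chen et al. (2024) treat ignorable missingness with a model for each of the two nuisance functions. Lu (2026) finds the minimax exponent for a coefficient in a dense linear model with unknown design covariance. Yan et al. (2026) relate the rates for averages of functions of the coefficients to polynomial approximation. Here one nuisance is arbitrary, the design is known, and $p/N$ may diverge.

Several of our tools are borrowed. The estimating function is a weighted form of those for odds ratio models (Tchetgen Tchetgen et al., 2010; Tan, 2019). The use of U-statistics follows Kong & Valiant (2018) and Chen et al. (2024). The duality between approximation and lower bounds is classical (Lepski et al., 1999; Cai & Low, 2011; Polyanskiy & Wu, 2019), and our leave-one-out posterior is the cavity device of spin glass theory (Talagrand, 2011). The new steps are a lower bound valid for every regular link, and the solution of the resulting extremal problem for the logistic link.

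## 2. Methodology

We observe $N$ independent copies of $(R,RY,\mathbf U,Z)$. As in Zhao (2020),
$$Y=\alpha+\boldsymbol\beta^{\mathrm T}\mathbf U+\gamma Z+\epsilon,\qquad \mathrm{pr}(R=1\mid Y,\mathbf U,Z)=s(Y,\mathbf U),\tag{1}$$
where $\epsilon\sim N(0,\sigma^2)$ is independent of $(\mathbf U,Z)$. The covariates satisfy
$$\mathbf U\sim N(\mathbf 0,\mathbf I_p),\qquad Z\in\{0,1\},\qquad \mathrm{pr}(Z=1\mid\mathbf U)=F(\boldsymbol\eta^{\mathrm T}\mathbf U).\tag{2}$$
Write $f_1=F$ and $f_0=1-F$. The link $F$ is known and *regular*: it is a distribution function with a bounded, continuous, positive density, and $f_z(t)\ge e^{-A_0(1+t^2)}$ for some $A_0$ and $z=0,1$.

The unknown parameters range over the following set:

- $|\alpha|\le2$, and $|\gamma|$, $\sigma$ and $\|\boldsymbol\eta\|$ lie in $[1/2,2]$;
- $\boldsymbol\beta$ has at most $p_0$ nonzero entries, each of absolute value in $[1/2,2]$, where $p_0\ge1$ is fixed;
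- $s$ is any measurable function with values in $[1/4,3/4]$.

Our object is the minimax risk
$$\mathcal R=\mathcal R(N,p)=\inf_{\widehat{\boldsymbol\beta}}\sup\mathrm E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|.$$
It is nondecreasing in $p$, because independent covariates can be appended. Throughout, $N$ is large, $N\le p\le\exp(N^{1/4})$, and $\kappa=p/N$. Positive constants $c,C$ depend only on $F$ and $p_0$ and may change from line to line.

Let $T\sim N(0,1)$ have density $\varphi$, and let $H_j$ be the orthonormal Hermite polynomials. Norms $\|\cdot\|_q$ refer to Gaussian measure. For a function $g$, put
$$g_{[j]}=\mathrm E\,g(T)H_j(T),\qquad \|g\|_{(x)}^2=\sum_{j\ge0}x^jg_{[j]}^2 .$$
For a pair $h=(h_0,h_1)$ of real polynomials, put $\|h\|_{(x)}^2=\|h_0\|_{(x)}^2+\|h_1\|_{(x)}^2$ and
$$\mathcal B_\lambda(h)=\mathrm E\,|f_1(\lambda T)h_1(T)-f_0(\lambda T)h_0(T)|,\qquad \mathcal B=\mathcal B_1 .$$
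Thus $\mathcal B(h)$ is a linearized error of $h_0/h_1$ as an approximation to the odds $F/(1-F)$. Define
$$\rho_k=\min\{\mathcal B(h):\deg h_0,\deg h_1\le k,\ \|h\|_{(1)}=1\}.$$
A distribution function cannot be rational, so $0<\rho_k\le1$.

To see why such pairs arise, write $\boldsymbol\eta=\lambda\mathbf v$ with $\lambda=\|\boldsymbol\eta\|$, and let $S$ be the support of $\boldsymbol\beta$. Put
$$\mathbf W=(1,Y,\mathbf U_S^{\mathrm T})^{\mathrm T},\qquad \boldsymbol\theta_0=\gamma\sigma^{-2}(-\alpha-\gamma/2,\ 1,\ -\boldsymbol\beta_S^{\mathrm T})^{\mathrm T}.$$
The conditional densities of $Y$ at $Z=1$ and $Z=0$ have ratio $\exp(\boldsymbol\theta_0^{\mathrm T}\mathbf W)$. Let $\mathrm E^\circ$ denote expectation when $Y=\alpha+\boldsymbol\beta^{\mathrm T}\mathbf U+\epsilon$. Then
$$\mathrm E\big[Re^{-\|\mathbf W\|^2}\mathbf W\{Ze^{-\boldsymbol\theta^{\mathrm T}\mathbf W}h_1-(1-Z)h_0\}\big]
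=\mathrm E^\circ\big[se^{-\|\mathbf W\|^2}\mathbf W\{e^{(\boldsymbol\theta_0-\boldsymbol\theta)^{\mathrm T}\mathbf W}f_1h_1-f_0h_0\}\big],\tag{3}$$
where $h_z=h_z(\mathbf v^{\mathrm T}\mathbf U)$ and $f_z=f_z(\lambda\mathbf v^{\mathrm T}\mathbf U)$. At $\boldsymbol\theta=\boldsymbol\theta_0$ this is $O\{\mathcal B_\lambda(h)\}$, whatever $s$ is.

## 3. Computation

The estimator takes a family of polynomial pairs $h^\lambda$, continuous in $\lambda\in[1/2,2]$. It uses a separate subsample of size $n=\lfloor N/4\rfloor$ for each of four steps. We make no claim about its running time.

First, estimate $S$ by the support of the estimator in Lemma 1 below.

Second, note that $\mathrm E(Z\mathbf U)=\mu(\lambda)\mathbf v$, where $\mu(\lambda)=\mathrm E\{TF(\lambda T)\}$. Choose $\widehat\lambda\in[1/2,2]$ so that $\mu(\widehat\lambda)^2$ is nearest to the average of $Z_iZ_j\mathbf U_i^{\mathrm T}\mathbf U_j$ over $i\ne j$. Set $h=h^{\widehat\lambda}$.

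Third, put $\boldsymbol\xi_i=Z_i\mathbf U_i/\mu(\widehat\lambda)$. Let $\mathbf V_j$ be the average of $\boldsymbol\xi_{i_1}\otimes\cdots\otimes\boldsymbol\xi_{i_j}$ over tuples of distinct indices. Let $\mathbf H_j(\mathbf u)$ be the symmetric tensor satisfying $\langle\mathbf H_j(\mathbf u),\mathbf w^{\otimes j}\rangle=H_j(\mathbf w^{\mathrm T}\mathbf u)$ for unit $\mathbf w$. Estimate $h_z(\mathbf v^{\mathrm T}\mathbf u)$ by
$$\widehat h_z(\mathbf u)=\sum_jh_{z,[j]}\langle\mathbf V_j,\mathbf H_j(\mathbf u)\rangle.$$

Fourth, let $\widehat\Psi(\boldsymbol\theta)$ be the sample version of the left side of (3), with $\widehat h_z$ in place of $h_z$. Minimize $\|\widehat\Psi\|$ over the compact set of values of $\boldsymbol\theta_0$ allowed by the estimated support. The minimizer $\widehat{\boldsymbol\theta}$ determines $\widehat{\boldsymbol\beta}$ through a Lipschitz map.

## 4. Asymptotic Theory

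All results refer to the model and parameter set of Section 2. We begin with an arbitrary regular link.

**Theorem 1.** *We have $cN^{-1/2}\le\mathcal R\le C/\log N$. There are constants $c_0,\kappa_0>0$ such that, for $\kappa_0\le\kappa\le\sqrt N$ and every integer $k\ge0$,*
$$\mathcal R\ge c\rho_k\min\{1/\log N,\ N^{-1/2}(c_0\kappa)^{(k+1)/2}\}.\tag{4}$$
*For every $\kappa$ and every integer $1\le k\le\log N$,*
$$\mathcal R\le C^k\rho_k^{1/8}+N^{-1/2}(C\kappa)^k.\tag{5}$$

**Theorem 2.** *For every regular link, the following hold.*

*(a) If $p/N\to\infty$, then $\sqrt N\,\mathcal R\to\infty$.*

*(b) If $p\ge N^{1+a}$ for a fixed $a>0$, then $\mathcal R\asymp1/\log N$.*

*(c) There exist $a>0$ and a sequence $p_N$ with $p_N/N\to\infty$ and $\mathcal R(N,p_N)\le N^{-a}$ for all large $N$ if and only if $\rho_k^{1/k}\to0$.*

The rate in (b) is attainable even when $s$ depends on $Z$, so in that range the shadow variable assumption does not improve the minimax rate. Next we solve the logistic case.

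**Theorem 3.** *Let $F(t)=e^t/(1+e^t)$, and let $k_*$ be the least positive integer with $(k_*\kappa)^{k_*}\ge N$. Then*
$$cN^{-1/2}e^{c\kappa}\le\mathcal R\le CN^{-1/2}e^{C\kappa}\qquad\text{if }\kappa\le k_*,$$
$$(c/k_*)^{k_*}/\log N\le\mathcal R\le(C/k_*)^{k_*}\qquad\text{if }\kappa\ge k_*.$$
*In particular, $\mathcal R=O(N^{-1/2})$ if and only if $p=O(N)$. If $p=\lceil N(\log N)^b\rceil$ with $b\ge0$ fixed, then*
$$\mathcal R=N^{-1/(1+\max\{1,b\})+o(1)}.$$

Other familiar links fall on the opposite side of Theorem 2(c).

**Theorem 4.** *For the probit, Laplace and Student $t$ links, including the Cauchy link, $\rho_k\ge C^{-k}$ for $k\ge1$, and*
$$\mathcal R\ge cN^{-C/\log(2\kappa)}/\log N.$$
*For the probit link, also $\mathcal R\le CN^{-c/\log(2\kappa)}$.*

We do not determine the constants in these last exponents, and we prove no matching upper bound for the Laplace and $t$ links. Sections 5 and 6 reduce the theorems to problems in one variable, which Section 7 solves.

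## 5. Variance Analysis

The first lemma uses only the bounds on $s$ and the Gaussian tails. The idea comes from the realisable contamination model (Ma et al., 2024), in which Verchand et al. (2026) obtain the same rate for a covariance matrix.

**Lemma 1.** *Some estimator with values in the parameter set satisfies $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\le C/\log N$, and hence has support $S$, with probability at least $1-1/N$. This holds even if $s$ depends on $Z$.*

*Proof.* Let $P_\vartheta$ be the law of $(\mathbf U,Z,Y)$ under $\vartheta=(\alpha,\boldsymbol\beta,\gamma,\sigma)$ and the true covariate law. Consider events $E=\{Z=z,\ Q(Y,\mathbf U_J)>0\}$, with $Q$ quadratic and $|J|\le2p_0$. Put
$$\widehat m(E)=n^{-1}\sum_iR_i1_E(\mathbf U_i,Z_i,Y_i),\qquad \widehat P_\vartheta(E)=n^{-1}\sum_iP_\vartheta(E\mid\mathbf U_i,Z_i).$$
The second quantity is the mean, over simulated errors, of the empirical frequency of a similar event with $|J|\le3p_0$. These classes have VC dimension $O(\log p)$. By the VC and bounded difference inequalities, with probability at least $1-1/N$ both quantities are uniformly within $N^{-1/3}$ of their means.

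Choose $\widehat\vartheta$ so that
$$\widehat P_{\widehat\vartheta}(E)/4-2N^{-1/3}\le\widehat m(E)\le\widehat P_{\widehat\vartheta}(E)+2N^{-1/3}\quad\text{for all }E,$$
or arbitrarily if there is no such value. On the above event the true $\vartheta$ qualifies. Hence each of $P_\vartheta(E)$ and $P_{\widehat\vartheta}(E)$ is at most four times the other plus $CN^{-1/3}$. Let $Q_z$ be their log likelihood ratio on $\{Z=z\}$. Taking $E=\{Z=z,\ \pm Q_z>\log8\}$ gives
$$P_\vartheta(|Q_Z|>\log8)\le CN^{-1/3}.$$

Regard $Q_z$ as a quadratic in the standard normal vector $\mathbf x=(\epsilon/\sigma,\mathbf U_J)$, where $J$ is the union of the two supports. On the ball of radius $\frac12\sqrt{\log N}$, the density of $\mathbf x$ exceeds $cN^{-1/8}$. For some $z$, $\mathrm{pr}(Z=z\mid\mathbf x)\ge1/2$ on half of this ball. For that $z$, $|Q_z|\le\log8$ on a quarter of the ball.

Quadratics bounded by one on a quarter of the unit ball have bounded coefficients, by compactness. After rescaling, the second order coefficients of $Q_z$ are therefore $O(1/\log N)$. The coefficient of $(\epsilon/\sigma)U_j$ is $\pm\sigma(\widehat\beta_j-\beta_j)/\widehat\sigma^2$. ∎

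**Proposition 1.** *There is a constant $C_0$ with the following property. Let $r,B\ge1$. Suppose that, for every $\lambda\in[1/2,2]$:*

- *$h^\lambda$ has degree at most $2\log N$;*
- *$h_0^\lambda+h_1^\lambda$ is nonnegative, and is at least one on a subset of $[-r,r]$ of measure one;*
- *$\mathcal B_\lambda(h^\lambda)\le\varepsilon$, $\|h^\lambda\|_{(6/5)}\le B$ and $\|h^\lambda\|_{(C_0\kappa)}\le M$.*

*Then $\mathcal R\le e^{Cr^2}\{\varepsilon+N^{-1/2}(B\sqrt\kappa+M)\}$.*

*Proof.* Both $\mu$ and $\mu'$ are bounded away from zero on $[1/2,2]$, and $\mathrm{cov}(Z\mathbf U)\preceq\mathbf I_p$. The average in the second step thus has variance $O(1/n+p/n^2)$, and
$$\mathrm E|\widehat\lambda-\lambda|\le C\sqrt{\kappa/N}.$$
Put $\tau=\mu(\lambda)/\mu(\widehat\lambda)$. The loss is bounded, so we may condition on the first two subsamples and assume that $S$ is recovered and $|\tau-1|\le0.01$.

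The $\boldsymbol\xi_i$ have mean $\tau\mathbf v$ and covariance at most $C\mathbf I_p$. For a symmetric $j$-tensor $\mathbf A$, let $\mathbf A^{(l)}$ be its contraction with $j-l$ copies of $\mathbf v$. The Hoeffding decomposition gives
$$\mathrm{var}\langle\mathbf A,\mathbf V_j\rangle\le\sum_{l=1}^j\binom jl^2\binom nl^{-1}\tau^{2(j-l)}C^l\|\mathbf A^{(l)}\|^2.\tag{6}$$
Since $\binom jl/\binom nl\le(j/n)^l$ and $j^2\le n$, this is at most $Cj^2\tau^{2j}\|\mathbf A\|^2/n$.

The map $\mathbf A\mapsto\mathbf A^{(l)}$ has norm at most one and rank at most $\binom{p+l-1}l$. Summing (6) over an orthonormal basis and adding the squared mean gives
$$\mathrm E\|\mathbf V_j\|^2\le\sum_{l=0}^j\binom jl^2\tau^{2(j-l)}(C\kappa)^l\le(C_0\kappa)^j.$$

The Hermite expansion is an isometry. We conclude that $\mathrm E\|\widehat h_z\|_2^2\le M^2$ and $\|\mathrm E\widehat h_z-h_z(\mathbf v^{\mathrm T}\cdot)\|_2\le CB|\tau-1|$. Moreover, the inner product of $\widehat h_z$ with a fixed function of unit norm has standard deviation at most
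$$Cn^{-1/2}\sum_jj\tau^j|h_{z,[j]}|\le CBn^{-1/2}.$$
Hence any function $\chi$ of one observation with $|\chi|\le1$ satisfies, on the fourth subsample,
$$\mathrm E\Big|n^{-1}\sum_i\chi_i\widehat h_z(\mathbf U_i)-\mathrm E\{\chi h_z(\mathbf v^{\mathrm T}\mathbf U)\}\Big|\le C\{N^{-1/2}(M+B)+B|\widehat\lambda-\lambda|\}.\tag{7}$$

Put $\omega=f_0f_1(h_0+h_1)\ge0$ and
$$\Psi(\boldsymbol\theta)=\mathrm E^\circ\big[se^{-\|\mathbf W\|^2}\mathbf W\{e^{(\boldsymbol\theta_0-\boldsymbol\theta)^{\mathrm T}\mathbf W}-1\}\omega\big].$$
Both $f_0h_0$ and $f_1h_1$ are within $|f_1h_1-f_0h_0|$ of $\omega$. So (3) is uniformly within $C(\varepsilon+B|\widehat\lambda-\lambda|)$ of $\Psi$. Expand $e^{-\boldsymbol\theta^{\mathrm T}\mathbf W}$ in powers of $\boldsymbol\theta$ and apply (7) to each coefficient. The resulting series converges because $\sum_j(C^j/j!)\sup_{x\ge0}x^{j+1}e^{-x^2}<\infty$. Thus
$$\mathrm E\sup_{\boldsymbol\theta}\|\widehat\Psi-\Psi\|\le C\{\varepsilon+N^{-1/2}(M+B)+B|\widehat\lambda-\lambda|\}.$$

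Finally let $\mathbf d=\boldsymbol\theta_0-\boldsymbol\theta$. Since $x(e^x-1)\ge x^2e^{-|x|}$,
$$\mathbf d^{\mathrm T}\Psi(\boldsymbol\theta)\ge\tfrac14\mathrm E^\circ\{e^{-\|\mathbf W\|^2-C\|\mathbf W\|}(\mathbf d^{\mathrm T}\mathbf W)^2\omega\}.$$
With probability at least $\varphi(r)$ we have $\omega\ge e^{-Cr^2}$. Under $\mathrm E^\circ$, $\mathbf d^{\mathrm T}\mathbf W$ is Gaussian with second moment at least $c\|\mathbf d\|^2$. So for suitable constants, each of the events $|\mathbf d^{\mathrm T}\mathbf W|<c\varphi(r)\|\mathbf d\|$ and $\|\mathbf W\|>Cr$ has probability at most $\varphi(r)/4$. It follows that $\|\Psi(\boldsymbol\theta)\|\ge e^{-Cr^2}\|\mathbf d\|$. As $\Psi(\boldsymbol\theta_0)=\mathbf 0$, we have $\|\Psi(\widehat{\boldsymbol\theta})\|\le2\sup\|\widehat\Psi-\Psi\|$, and the result follows. ∎

If $\boldsymbol\eta$ were known, we could take $\widehat h_z(\mathbf u)=f_{1-z}(\boldsymbol\eta^{\mathrm T}\mathbf u)$. The same proof would then give the rate $N^{-1/2}$ over our whole range of $p$. The loss of rate therefore comes from not knowing the law of the fully observed covariates.

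## 6. Lower Bound

For $x\ge1$ define, over polynomial pairs of any degree,
$$\Delta(x)=\inf\Big\{\frac{\mathcal B(h)}{\log N}+\frac{\|h\|_{(x)}}{\sqrt N}:\ \mathrm E\,f_1(T)h_1(T)=1\Big\}.$$
The constraint forces $\|h\|_{(1)}\ge1$. Together with the constant pair $(0,1/\mathrm Ef_1)$, this shows that $N^{-1/2}\le\Delta(x)\le2/\log N$.

**Proposition 2.** *There are $c_0,\kappa_0>0$ such that $\mathcal R\ge c\Delta(c_0\kappa)$ for $\kappa_0\le\kappa\le\sqrt N$.*

The proof shows that a diffuse posterior for $\mathbf v$ smooths every function of $\mathbf v^{\mathrm T}\mathbf U$. Let $\mathsf T_t$ be the noise operator, which multiplies components of degree $j$ by $t^j$. We use hypercontractivity (O'Donnell, 2014): $\|\mathsf T_{\sqrt t}f\|_2\le\|f\|_{1+t}$ for $0\le t\le1$ under the uniform law on the discrete cube, and $\|g\|_4\le\|g\|_{(3)}$ under Gaussian measure.

**Lemma 2.** *Let $\nu$ be a law on $\{\pm m^{-1/2}\}^m$ with density at most $e^L$ relative to the uniform law. Write $\langle\cdot\rangle$ for averages over independent draws from $\nu$. Suppose $q=3L/m\le1/9$, and put $\pi_0=2e^{-L^2/(2m)}$. Then two draws satisfy $|\mathbf v_1^{\mathrm T}\mathbf v_2|>q$ with probability at most $\pi_0$. For bounded $G$ and $\mathbf U\sim N(\mathbf 0,\mathbf I_m)$,*
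$$\mathrm E\langle G(\mathbf v^{\mathrm T}\mathbf U)\rangle^4\le\|G\|_{(9q)}^4+6\pi_0\|G\|_\infty^4.$$

*Proof.* Let $f$ be the density and $t=\tanh y$. With norms and expectation on the cube,
$$\langle e^{ym\mathbf v_1^{\mathrm T}\mathbf v_2}\rangle=(\cosh y)^m\,\mathrm E(f\,\mathsf T_tf)\le e^{my^2/2}\|f\|_{1+|t|}^2\le e^{my^2/2+2L|y|}.$$
Markov's inequality with $y=\pm L/m$ proves the first claim.

Write the fourth power using four draws. If their six inner products are at most $q$ in absolute value, their Gram matrix equals $(1-3q)\mathbf I+3q\boldsymbol\Gamma$. Here $\boldsymbol\Gamma$ is a correlation matrix, by diagonal dominance. With $(T_1,\dots,T_4)\sim N(\mathbf 0,\boldsymbol\Gamma)$,
$$\mathrm E\prod_{l=1}^4G(\mathbf v_l^{\mathrm T}\mathbf U)=\mathrm E\prod_{l=1}^4(\mathsf T_{\sqrt{3q}}G)(T_l)\le\|\mathsf T_{\sqrt{3q}}G\|_4^4\le\|G\|_{(9q)}^4.$$
The remaining draws have probability at most $6\pi_0$. ∎

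*Proof of Proposition 2.* Set $m=p-1$, $L=(2+5A_0)N$ and $c_0=1/\{54(2+5A_0)\}$. Write $x=c_0\kappa$ and $\Delta=\Delta(x)$. In the notation of Lemma 2, $9q\le1/x$ and $\pi_0\le2e^{-\sqrt N}$.

*Step 1: duality.* Give pairs $(g,h)$, with $g\in L^1(\varphi)$, the norm $\|g\|_1/\log N+\|h\|_{(x)}/\sqrt N$. On the subspace where $g=f_1h_1-f_0h_0$, the functional $\mathrm Ef_1h_1$ has norm $1/\Delta$. By the Hahn–Banach theorem, there is a function $a$ with $\|a\|_\infty\le1/(\Delta\log N)$ such that
$$|\mathrm Ef_1h_1-\mathrm E\,a(f_1h_1-f_0h_0)|\le\|h\|_{(x)}/(\Delta\sqrt N)$$
for all polynomial pairs. Therefore the functions $G_z=(a-z)f_z$ satisfy
$$\|G_0\|_{(1/x)}^2+\|G_1\|_{(1/x)}^2\le\frac1{N\Delta^2},\qquad \|G_z\|_\infty\le\|a-z\|_\infty\le\frac3{\Delta\log N}.\tag{8}$$

*Step 2: two hypotheses.* Let $\delta=c_1\Delta$ with $c_1$ small, and let $\ell=2\sqrt{\log N}$. Under both hypotheses $\alpha=0$, $\gamma=\sigma=1$, and $\boldsymbol\eta=\mathbf v$ is uniform on $\{0\}\times\{\pm m^{-1/2}\}^m$. Under the null, $\boldsymbol\beta=\mathbf e_1$ and $s=1/2$. Under the alternative, $\boldsymbol\beta=(1+\delta)\mathbf e_1$ and
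$$s(y,\mathbf u)=\tfrac12e^{-\delta u_1(y-u_1)+\delta^2u_1^2/2}\{1+(e^{\delta u_1}-1)a(\mathbf v^{\mathrm T}\mathbf u)\}$$
on the box $|u_1|,|y-u_1|\le\ell$, with $s=1/2$ elsewhere. Since $\delta\ell^2\le8c_1$ and $\delta\ell\|a\|_\infty=o(1)$, we have $1/4\le s\le3/4$.

On the box, the density of $(R=1,Y=y)$ given $(\mathbf u,z,\mathbf v)$ under the alternative is exactly
$$\tfrac12\varphi(y-u_1-z)\big[1+\psi_z(u_1)\{a(\mathbf v^{\mathrm T}\mathbf u)-z\}\big],\tag{9}$$
where $\psi_z(u_1)=e^{-\delta u_1z}(e^{\delta u_1}-1)1\{|u_1|\le\ell\}$. Note that $|\psi_z(u_1)|\le2\delta|u_1|$.

Replace the alternative by the law in which (9) holds everywhere. Under either version, the event that $R=1$ outside the box has probability $O(N^{-3/2})$. So the replacement changes the law of the sample by $o(1)$ in total variation. Now $Y$ given $(R=1,\mathbf U,Z)$ has the same law under both hypotheses, and may be discarded. The covariates also have the same joint law, and the response probabilities still lie in $[1/4,3/4]$.

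*Step 3: the divergence.* Reveal all covariates, and then $R_1,R_2,\dots$ in turn. Let $(1+D_i)/2$ be the conditional probability of $R_i=1$ under the mixed alternative. By the chain rule, its Kullback–Leibler divergence from the mixed null is at most $\sum_i\mathrm ED_i^2$.

Let $\mathcal F_i$ be generated by $(\mathbf U_j,Z_j)_{j\ne i}$ and $(R_j)_{j<i}$, and let $\nu$ be the posterior of $\mathbf v$ given $\mathcal F_i$. The likelihood is at most one. By Jensen's inequality, its prior mean is at least
$$4^{-N}\exp\Big\{-A_0\sum_{j\ne i}(1+\|\mathbf U_j\|^2/m)\Big\}.$$
Hence $\nu$ has density at most $e^L$ when $\sum_{j\ne i}\|\mathbf U_j\|^2\le2Np$. This event fails with probability $o(1/N)$, and $|D_i|\le1$ always, so we may restrict attention to it.

The vector $\mathbf U_i$ is independent of $(\mathbf v,\mathcal F_i)$. With all functions evaluated at $\mathbf v^{\mathrm T}\mathbf U_i$, Bayes' formula gives
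$$\mathrm{pr}(Z_i=z\mid\mathcal F_i,\mathbf U_i)=\langle f_z\rangle,\qquad D_i=\psi_{Z_i}(U_{i1})\langle G_{Z_i}\rangle/\langle f_{Z_i}\rangle.$$
The brackets do not involve $U_{i1}$. Therefore
$$\mathrm E(D_i^2\mid\mathcal F_i)\le4\delta^2\sum_z(\mathrm E_{\mathbf U}\langle G_z\rangle^4)^{1/2}(\mathrm E_{\mathbf U}\langle f_z\rangle^{-2})^{1/2}.$$

The matrix $\mathbf M=\langle\mathbf v\mathbf v^{\mathrm T}\rangle$ has trace one and satisfies $\|\mathbf M\|_{\rm op}^2\le\langle(\mathbf v_1^{\mathrm T}\mathbf v_2)^2\rangle\le q^2+\pi_0$. For large $\kappa_0$ we thus have $4A_0\|\mathbf M\|_{\rm op}\le1/2$. By Jensen's inequality,
$$\mathrm E_{\mathbf U}\langle f_z\rangle^{-2}\le\mathrm E\,e^{2A_0(1+\mathbf U^{\mathrm T}\mathbf M\mathbf U)}\le e^{6A_0}.$$
Lemma 2 and (8) now give
$$\sum_i\mathrm ED_i^2\le CN\delta^2\Big(\frac1{N\Delta^2}+\frac{\sqrt{\pi_0}}{\Delta^2}\Big)+o(1)\le Cc_1^2+o(1).$$
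For small $c_1$, Pinsker's inequality bounds the total variation between the original mixtures by $1/2$. Le Cam's inequality yields $\mathcal R\ge\delta/4$. ∎

## 7. Rational Approximation

We need two facts about a polynomial $g$. First, $H_j(\zeta)=\mathrm E(\zeta+\mathrm iT)^j/\sqrt{j!}$, so $\sum_jx^{-j}|H_j(\zeta)|^2\le\mathrm E\exp(|\zeta+\mathrm iT|^2/x)$. Hence
$$|g(\zeta)|\le2\|g\|_{(x)}e^{|\zeta|^2/x},\qquad\zeta\in\mathbb C,\ x\ge8.\tag{10}$$
Second, let $\deg g\le k$ with $k\ge1$, let $r\ge\sqrt k$, and let $E\subset I=[-2r,2r]$ have measure at least $r/2$. Then
$$\max_I|g|\le32^k\sup_E|g|,\qquad\|g\|_2\le C^k\max_I|g|.\tag{11}$$
The first inequality is that of Remez. The second follows from Chebyshev's bound $|g(t)|\le(1+|t|/r)^k\max_I|g|$.

### 7.1. General links

*Proof of Theorem 1.* Lemma 1 gives $\mathcal R\le C/\log N$. Two values of $\beta_1$ at distance $N^{-1/2}$, with $s=1/2$, give $\mathcal R\ge cN^{-1/2}$.

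Let $h$ be feasible for $\Delta(x)$. Truncating its Hermite expansion at degree $k$ changes $\|h\|_{(1)}$ and $\mathcal B(h)$ by at most $y=x^{-(k+1)/2}\|h\|_{(x)}$. So $\rho_k(1-y)\le\mathcal B(h)+y$, whence $\rho_k\le\mathcal B(h)+2y$. Proposition 2 now gives (4).

For (5), let $h$ attain $\rho_k$. Put $P=h_0+h_1$ and $g=f_1h_1-f_0h_0$, so that $h_0=f_1P-g$ and $h_1=f_0P+g$. Hypercontractivity gives $\|h_z\|_2\le3^k\|h_z\|_1$, so
$$1\le2\cdot3^k(\|P\|_2+\rho_k).$$
If $\rho_k\ge3^{-k}/4$, then (5) is trivial. Otherwise (11) shows that $|P|\ge C_1^{-k}$ on a subset of $[-2\sqrt k,2\sqrt k]$ of measure at least three, for some constant $C_1$.

Apply Proposition 1 with $r=4\sqrt k$ and
$$h_z^\lambda(t)=C_1^{2k}P(\lambda t)h_z(\lambda t).$$
The two components sum to $C_1^{2k}P(\lambda t)^2$, as required. By (10), $|h_z(t)|\le2\cdot10^ke^{t^2/100}$. Thus $\|h^\lambda\|_{(1)}\le C^k$, and we may take $B=C^k$ and $M=(C\kappa)^k$. The density of $\lambda T$ is at most $C\varphi^{1/4}$, so Hölder's inequality gives
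$$\mathcal B_\lambda(h^\lambda)\le C^k\Big(\int|g|\varphi\Big)^{1/8}\Big(\int|P|^{8/7}|g|\varphi^{1/7}\Big)^{7/8}\le C^k\rho_k^{1/8}.\qquad∎$$

*Proof of Theorem 2.* In the lower bounds we may replace $\kappa$ by $\min(\kappa,\sqrt N)$, up to rounding. Part (a) is (4) with $k=0$. Part (b) follows from (4) with a large fixed $k$ and from Lemma 1.

For (c), suppose $\rho_k^{1/k}\to0$. The least $k=k_N\ge1$ with $\rho_k\le1/N$ is then $o(\log N)$. For $p_N=\lceil N^{1+1/(8k_N)}\rceil$ we have $p_N/N\to\infty$, and (5) gives $\mathcal R\le N^{-1/8+o(1)}$.

Conversely, suppose $\kappa\to\infty$ and $\mathcal R\le N^{-a}$. Apply (4) with $k_N=\lceil\log N/\log(c_0\kappa)\rceil=o(\log N)$ to get $\rho_{k_N}\le N^{-a/2}$. Fix $y>0$ and take $N=\lceil e^{yk}\rceil$. For large $k$ we have $k_N\le k$, so $\rho_k\le e^{-ayk/2}$. Since $y$ is arbitrary, $\rho_k^{1/k}\to0$. ∎

### 7.2. The logistic link

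Truncation at a fixed degree does not give the sharp exponent, so we bound $\Delta$ directly. The next lemma shows that polynomial pairs of any degree obey the same tradeoff as the Padé approximants of $e^t$, up to a factor $C^k$.

**Lemma 3.** *Let $F$ be logistic. There is an absolute constant $D\ge4$ such that, for every $x\ge1$, every integer $k\ge1$ and every polynomial pair with $\mathrm Ef_1h_1=1$,*
$$\mathcal B(h)\ge(Dk)^{-k}\qquad\text{or}\qquad\|h\|_{(x)}\ge D^{-k}(x/k)^{k/2}.$$

*Proof.* Suppose both inequalities fail. The constants below do not depend on $D$, which is chosen last. Put $\bar r=\sqrt{xk}$ and $M_z(r)=\max_{|\zeta|\le r}|h_z(\zeta)|$. Since $\|h\|_{(x)}\ge1$, we have $\bar r\ge Dk$ and $x\ge D^2$. By (10),
$$M_z(r)\le2\{\bar r/(Dk)\}^ke^{r^2/x},\qquad M_z(\bar r)\le\{6\bar r/(Dk)\}^k.\tag{12}$$
We will obtain contradictory bounds on the discrete Wronskian
$$w(\zeta)=e\,h_1(\zeta+1)h_0(\zeta)-h_1(\zeta)h_0(\zeta+1).$$

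*Step 1: neither polynomial is small.* Let $r=C_1\sqrt k$, and suppose $M_z(r)\le1/4$. For $D\ge6C_1$, (12) gives $M_z(\bar r)\le(\bar r/r)^k$. Apply the maximum principle to $h_z(\zeta)/\zeta^k$ on $r\le|\zeta|\le\bar r$, and use (12) beyond $\bar r$. This gives $|h_z(t)|\le(|t|/r)^ke^{t^2/8}$ for $|t|\ge r$. For large $C_1$, it follows that
$$\mathrm E|h_z(T)|\le1/4+(C/C_1)^k<3/4.$$
But $\mathrm Ef_1h_1=1$ and $\mathrm Ef_0h_0\ge1-\mathcal B(h)\ge3/4$. Hence $M_z(r)>1/4$ for $z=0,1$.

Let $K=C_2k$, where $C_2\ge\max(C_1,2)$ is an integer, and write $M_z=M_z(K)>1/4$. For $D\ge24C_2$, (12) gives $M_z(\bar r)\le M_z(\bar r/K)^k$. The maximum principle yields
$$M_z(r)\le M_z\cdot(r/K)^k,\qquad K\le r\le\bar r.\tag{13}$$

*Step 2: $w$ is somewhere large.* We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). Suppose $f$ is holomorphic and bounded by $M$ on $|\zeta|\le2er$, with $f(0)=1$, and let $0<y<1$. Then
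$$\log|f|\ge-[2+\log\{3e/(2y)\}]\log M$$
on $|\zeta|\le r$, outside discs whose radii sum to at most $4yr$.

Apply this to $h_z$, recentered and normalized at a point of $|\zeta|\le K$ where $|h_z|=M_z$. Take $r=3K$ and $y=1/48$. By (13) we may take $M=18^k$. Thus, for an absolute constant $C_3$,
$$C_3^{-k}M_z\le|h_z(\zeta)|\le2^kM_z,\qquad z=0,1,\tag{14}$$
on $|\zeta|\le2K$, outside discs whose diameters sum to at most $K$.

Some horizontal line at a height $y_0\in[-K,K]$ misses these discs. So (14) holds at $\zeta_j=j+\mathrm iy_0$ for $j=0,\dots,K$. The ratios $t_j=|h_0(\zeta_j)/h_1(\zeta_j)|$ satisfy $t_K/t_0\le(2C_3)^{2k}<2^K$, once $C_2$ is large. Hence $t_{j+1}\le2t_j$ for some $j$. For that $j$,
$$|w(\zeta_j)|\ge(e-2)|h_1(\zeta_{j+1})h_0(\zeta_j)|\ge C^{-k}M_0M_1.\tag{15}$$

*Step 3: $w$ is small on the whole disc.* Put $g(t)=e^th_1(t)-h_0(t)=(1+e^t)(f_1h_1-f_0h_0)(t)$. Then
$$w(t)=e^{-t}\{g(t+1)h_0(t)-g(t)h_0(t+1)\}.$$
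So on the segment $[-\sqrt k,\sqrt k]$, the primitive $\Pi(\zeta)=\int_0^\zeta w$ satisfies
$$|\Pi|\le C^kM_0\mathcal B(h)\le M_0\{C/(Dk)\}^k.$$
On the circle $|\zeta|=\bar r/2$, (12) gives $|\Pi|\le2\bar r\{6\bar r/(Dk)\}^{2k}$.

Let $J(\zeta)=(\zeta+\sqrt{\zeta^2-k})/\sqrt k$ map the complement of the segment onto the exterior of the unit disc. Then $|J|=1$ on the segment, and $|\zeta|/\sqrt k\le|J(\zeta)|\le1+2|\zeta|/\sqrt k$. On the circle,
$$|\Pi/J^{2k+1}|\le4\sqrt k\,\{144/(D^2k)\}^k\le M_0\{C/(Dk)\}^k.$$
By the maximum principle, this bound holds between the segment and the circle. On $|\zeta|\le3K$ we have $|J|^{2k+1}\le(Ck)^k$, so $|\Pi|\le M_0(C/D)^k$ there. Cauchy's estimate gives $|w|\le M_0(C/D)^k$ on $|\zeta|\le2K$.

Comparison with (15) gives $M_1\le(C/D)^k$. For large $D$ this contradicts $M_1>1/4$. ∎

*Proof of Theorem 3.* We start with the lower bounds. For $\kappa_0\le\kappa\le\sqrt N$ and every $k\ge1$, Proposition 2 and Lemma 3 give
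$$\mathcal R\ge c\min\{(Dk)^{-k}/\log N,\ N^{-1/2}D^{-k}(c_0\kappa/k)^{k/2}\}.\tag{16}$$

Suppose $\kappa\ge k_*$. Then $\kappa^{2\kappa}\ge N$, so $\kappa\ge\kappa_0$. If $\kappa\le\sqrt N$, take $k=k_*$ in (16) and use $N^{-1/2}\ge(k_*\kappa)^{-k_*/2}$. If $\kappa>\sqrt N$, then $k_*\le2$ and Theorem 2(b) applies.

Suppose $\kappa\le k_*$. For bounded $\kappa$, the bound $cN^{-1/2}$ suffices. Otherwise take $k=\lfloor c_0\kappa/(eD)^2\rfloor$. The second term in (16) is at least $N^{-1/2}e^k$. Minimality of $k_*$ gives $\kappa^{\kappa-1}<N$, so $(eDk)^k\le\kappa^k\le N^{1/4}$. Hence the first term is also at least $N^{-1/2}e^k$.

For the upper bounds, take the Padé polynomial
$$P_k(t)=\sum_{j=0}^k\frac{(2k-j)!\,k!}{(2k)!\,(k-j)!}\frac{t^j}{j!}.$$
It satisfies the classical identity (Baker & Graves-Morris, 1996)
$$e^tP_k(-t)-P_k(t)=\frac{(-1)^kt^{2k+1}}{(2k)!}\int_0^1y^k(1-y)^ke^{ty}\,dy.$$
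Let $h_0^\lambda(t)=P_k(\lambda t)$ and $h_1^\lambda(t)=P_k(-\lambda t)$. Their sum is at least two, and
$$\mathcal B_\lambda(h^\lambda)\le\mathrm E|2T|^{2k+1}/(2k)!\le(C/k)^k.$$
The coefficient of $t^j/j!$ in $P_k$ is at most $2^{-j}$. So every derivative of $h_z^\lambda$ is bounded by $e^{|t|}$, and Gaussian integration by parts gives $|h^\lambda_{z,[j]}|\le C/\sqrt{j!}$. Proposition 1 with $r=1$ yields
$$\mathcal R\le(C/k)^k+CN^{-1/2}\Big\{\sum_{j\le k}(C\kappa)^j/j!\Big\}^{1/2},\qquad1\le k\le2\log N.$$
The choice $k=\lceil\log N\rceil$ gives $\mathcal R\le CN^{-1/2}e^{C\kappa}$. If $\kappa\ge k_*\ge2$, choose $k=k_*-1$. The sum is then at most $(C\kappa/k)^k$, while $N^{-1/2}\le(k\kappa)^{-k/2}$. This gives $\mathcal R\le(C/k_*)^{k_*}$. The case $k_*=1$ is trivial.

Finally, if $\kappa\sim(\log N)^b$, then $k_*\sim\log N/\{(1+b)\log\log N\}$. For $b<1$ we have $\kappa\le k_*$ and $e^{C\kappa}=N^{o(1)}$. For $b\ge1$ we have $\kappa\ge k_*$ and $k_*\log k_*\sim(\log N)/(1+b)$. ∎

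### 7.3. The probit, Laplace and Student links

*Proof of Theorem 4.* Let $h$ attain $\rho_k$. Put $P=h_0+h_1$ and $g=FP-h_0=f_1h_1-f_0h_0$.

For the probit link, take $r=4\sqrt k$ and $M=\max_z\max_{[-2r,2r]}|h_z|$. On $[-2r,-r]$ we have $|h_0|\le2|g|+2e^{-r^2/2}M$, and on $[r,2r]$ the same bound holds for $|h_1|$. By Markov's inequality, $|g|\le C^k\rho_k$ on half of each interval. So (11) gives
$$M\le C^k\rho_k+2\cdot32^ke^{-8k}M.$$
Hence $M\le C^k\rho_k$, and (11) gives $1=\|h\|_{(1)}\le C^k\rho_k$.

For the other links, take $r=r_0\sqrt k$ with $r_0$ a large constant, and let
$$\Omega=\{\zeta:r/2<|\zeta|<4r,\ -\pi/4<\arg\zeta<5\pi/4\}.$$
The restrictions of $F$ to $[r,2r]$ and $[-2r,-r]$ extend to holomorphic functions $F_+$ and $F_-$ on $\Omega$. For the Laplace link these are $1-e^{-\zeta}/2$ and $e^\zeta/2$. For the $t$ link with $d$ degrees of freedom, each tail is $|t|^{-d}$ times a convergent series in $t^{-2}$. So $F_+\to1$ and $F_-\to0$ uniformly on $\Omega$ as $r\to\infty$. In both cases $|F_\pm|\le C^k$ on $\Omega$, and $|F_+-F_-|\ge1/2$ on $[r,2r]$.

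By (10), the functions $g_\pm=F_\pm P-h_0$ are bounded by $C^k$ on $\Omega$. The integral of $|g_\pm|$ over its own interval is at most $C^k\rho_k$. Rescale $\Omega$ to a fixed domain, apply the two-constants theorem (Ransford, 1995, Theorem 4.3.7) to a primitive of $g_\pm$, and use Cauchy's estimate. This gives $|g_\pm|\le C^k\rho_k^c$ on $[r,2r]$. Since $g_+-g_-=(F_+-F_-)P$, the same bound holds there for $P$, and hence for $h_0$ and $h_1$. Now (11) gives $1\le C^k\rho_k^c$.

Thus $\rho_k\ge C^{-k}$ in every case. For $\kappa_0\le\kappa\le\sqrt N$, the lower bound on $\mathcal R$ is (4) with $k=\lceil\log N/\log(c_0\kappa)\rceil$. For smaller $\kappa$ it follows from $\mathcal R\ge cN^{-1/2}$, and for larger $\kappa$ from Theorem 2(b).

It remains to prove the upper bound for $F=\Phi$. For $0<y<1$,
$$\{\mathsf T_y\Phi(\lambda'\,\cdot)\}(t)=\Phi\Big(\lambda'yt\big/\sqrt{1+\lambda'^2(1-y^2)}\Big).$$
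When $y^2=5/6$, the slope on the right takes every value in $(0,\sqrt5)$. Hence $\|\Phi(\lambda\,\cdot)\|_{(6/5)}\le1$ for $\lambda\le2$. Let $h_0^\lambda$ be the Hermite truncation of $\Phi(\lambda\,\cdot)$ at degree $k$, and let $h_1^\lambda=1-h_0^\lambda$. Proposition 1 gives
$$\mathcal R\le C(5/6)^{k/2}+CN^{-1/2}(C\kappa)^{k/2},\qquad1\le k\le2\log N.$$
Take $k=\lfloor\log N/\{2\log(C\kappa)\}\rfloor$. If this is zero, the claim follows from the boundedness of $\mathcal R$. ∎

## References

Baker, G. A. and Graves-Morris, P. *Padé Approximants*. Cambridge University Press, 2nd edition, 1996.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics*, 39:1012–1041, 2011.

Celentano, M. and Wainwright, M. J. Challenges of the inconsistency regime: Novel debiasing methods for missing data models. *arXiv:2309.01362*, 2023.

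Chen, X., Liu, L., and Mukherjee, R. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. *arXiv:2408.06103*, 2024.

Kong, W. and Valiant, G. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

Levin, B. Ja. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition, 1980.

Lu, J. Optimal linear functional estimation for proportionally high-dimensional linear models. *arXiv:2610.06875*, 2026.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. Estimation beyond missing (completely) at random. *arXiv:2410.10704*, 2024.

Miao, W. and Tchetgen Tchetgen, E. J. On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika*, 103:475–482, 2016.

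O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Polyanskiy, Y. and Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. *arXiv:1902.05616*, 2019.

Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Talagrand, M. *Mean Field Models for Spin Glasses, Volume I*. Springer, 2011.

Tan, Z. On doubly robust estimation for logistic partially linear models. *arXiv:1901.09138*, 2019.

Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 97:171–180, 2010.

Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. High-dimensional estimation with missing data: Statistical and computational limits. *arXiv:2603.16712*, 2026.

Yan, S., Li, W., and Liu, J. S. Semiparametric inference for empirical coefficient functionals with inconsistent high-dimensional nuisance estimates. *arXiv:2612.26386*, 2026.

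Zhao, J. A penalized likelihood approach for statistical inference in a high-dimensional linear model with missing data. Workshop extended abstract, *37th International Conference on Machine Learning*, 2020.

Zhao, J. and Shao, J. Semiparametric pseudo-likelihoods in generalized linear models with nonignorable missing data. *Journal of the American Statistical Association*, 110:1577–1590, 2015.

Zhao, J., Yang, Y., and Ning, Y. Penalized pairwise pseudo likelihood for variable selection with nonignorable missing data. *Statistica Sinica*, 28:2125–2148, 2018.
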